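# Minimum k Overlay Trees with Bandwidth Constraints in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an undirected network with $m$ edges, bandwidths $b$, nonnegative weights and a set $Z$ of group members. An overlay tree is a spanning tree on $Z$ whose edges are realized by paths of $G$; it models multicast through routers that forward but do not copy. Suppose that $k$ demands, each at most $d$, can be carried fractionally by overlay trees. We give a deterministic polynomial algorithm that assigns one tree to each demand, has total weight at most the fractional optimum, and exceeds each bandwidth by only $O(d\log m)$. For unit demands without weights, and integer bandwidths with an even sum at every router, we prove an exact min–max theorem. It contains both the Tutte–Nash-Williams theorem and the Lovász–Cherkassky theorem.

**Key Words.** Steiner tree, Overlay multicast, Unsplittable flow, Matroid, Iterative rounding, Min–max theorem.

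## 1. Introduction.

Let $G=(V,E)$ be a connected undirected graph with $m\ge2$ edges, possibly parallel, and no loops. Let $Z\subseteq V$ be a set of $q\ge2$ *members*. The other vertices are *routers*. A *$Z$-path* is a path joining two distinct members. An *overlay tree* (*overlay forest*) is a set of $Z$-paths whose pairs of ends form a spanning tree (a forest) on $Z$. For a path or a set of paths $T$, let $\chi_T(e)$ be the number of times $T$ uses the edge $e$.

We are given rational bandwidths $b\ge0$ and weights $w\ge0$ on $E$, and rational demands $d_1,\dots,d_k>0$ with sum $D$ and maximum $d$. The *load* of overlay trees $T_1,\dots,T_k$ is $y=\sum_i d_i\chi_{T_i}$. The problem of *minimum $k$ overlay trees with bandwidth constraints* asks to minimize $wy$ subject to $y\le b$. Its linear relaxation is

$$\min\Big\{wx:\ x=\sum_T\lambda_T\chi_T\le b,\ \ \sum_T\lambda_T=D,\ \ \lambda\ge0\Big\}.\tag{1}$$

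This is group multicast in which only members duplicate messages, each stream follows one tree, and the two directions of a link share its bandwidth. Any member may be the source of any stream.

Cai, Deng and Wang [3] treated minimum weight group multicast in digraphs when all demands are equal and every vertex is a member. With unit bandwidths and polynomially bounded integer weights, that case is now solvable in randomized almost-linear time [7]. They closed with the Steiner version, which cannot be approximated if the bandwidths must be kept exactly [12]. We study the undirected overlay form of that version.

Dependent randomized rounding [4] of (1) exceeds $b(e)$ by $O(\sqrt{b(e)d\log m}+d\log m)$. Errors independent of $b$ are known for spanning trees with degree bounds [14], [17] or laminar bounds [2], and for single-source unsplittable flows [6], [15], [18]. An overlay tree combines both difficulties: one must choose a spanning tree, and its edges are paths between many different pairs. We obtain two results, neither of which is, to our knowledge, known.

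- Whenever (1) is feasible, one can find in polynomial time overlay trees with weight at most the optimum of (1) and load at most $b+O(d\log m)$ (Theorem 1).
- If $b$ is integral with an even sum at every router, a partition condition decides exactly whether $k$ unit demands fit (Theorem 2). Kriesell [10] proved that $2k$-edge-connectivity between the members suffices in this case. Overlay trees with edge-disjoint paths correspond to the connectors of West and Wu [16].

For the first result we use a dual optimum of (1) to cut every path into a short bridge and two parts of one single-source flow. We then round the bridges while constraining this flow at only a few vertices.

Section 2 describes the algorithm and Section 3 proves it correct. Section 4 gives the min–max theorem and its consequences. Section 5 discusses the limits of the results.

## 2. Algorithms.

The feasible vectors $x$ of (1) form a polytope whose vertices have polynomial size. Hence there is an $\varepsilon>0$ of polynomial size such that every optimum for the weights $w+\varepsilon$ is optimal for $w$. For these weights the dual of (1) is

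$$\max\{D\mu-bz:\ z\ge0,\ (w+\varepsilon+z)\chi_T\ge\mu\ \text{ for all }T\}.$$

Its separation problem is a minimum spanning tree problem for the distances between members. So the ellipsoid method [8] gives a dual optimum $z$ and a primal optimum $\lambda$ using at most $m+1$ trees.

From now on, *length* and *distance* refer to $\ell=w+\varepsilon+z>0$, and *weight* refers to $w$. By complementary slackness, every tree used by $\lambda$ is a shortest overlay tree. Let $\mathcal P$ be the set of paths in these trees, so $|\mathcal P|\le m(m+1)$. The shortest overlay trees contained in $\mathcal P$ are the shortest bases of a graphic matroid, and hence the bases of a matroid. Let $Q\subseteq[0,1]^{\mathcal P}$ be its base polytope.

Let $\pi(v)$ be the distance from $Z$ to $v$. Direct an edge $uv$ from $u$ to $v$ if $\pi(v)=\pi(u)+\ell(uv)$. The directed edges form an acyclic digraph in which no arc enters a member. An *ascending path* is a directed path, possibly trivial, that starts at a member. Equivalently, it is a shortest path from $Z$ to its last vertex.

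The following lemma is a form of Mehlhorn's observation on Voronoi regions [13]. Dual lengths are used in a similar spirit for minimum cost multiflows in [9].

**LEMMA 1.**

(1) *Every $P\in\mathcal P$ consists of two ascending paths, each shorter than $\ell(P)/2$, and a path $B(P)$ of one or two edges joining their last vertices. We call $B(P)$ the bridge of $P$.*

(2) *Let $T\subseteq\mathcal P$ be a shortest overlay tree. If its ascending paths are replaced by arbitrary ascending paths with the same last vertices, the result is again an overlay tree.*

PROOF. (1) Let $P$ have ends $s,t$ and length $L$, and take a shortest overlay tree containing it. Then $P$ is a shortest $s$–$t$ path. Let $u$ be its last vertex at distance less than $L/2$ from $s$. Suppose that a member $s'$ is closer to $u$ than $s$ is. Then $s'$ has distance less than $L$ from both $s$ and $t$. One of these two connections can replace $P$ and shorten the tree, a contradiction. So the part of $P$ from $s$ to $u$ is ascending. The same holds at $t$, and at most one vertex lies between the two parts.

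(2) Let $T'$ be the graph on $Z$ formed by the new pairs of ends. We show by induction on $L$ that any two members at distance $L$ are connected in $T'$.

Let $P\in T$ have length $L$, old ends $s,t$ and new ends $s',t'$. By (1), the distances from $s$ to $s'$ and from $t$ to $t'$ are less than $L$. By induction, $s$ and $t$ are therefore connected in $T'$. The ends of shorter paths of $T$ are connected by induction as well. As $T$ is a minimum spanning tree, any two members at distance $L$ are joined by a sequence of paths of $T$, each of length at most $L$. This completes the induction.

So $T'$ is connected with $q-1$ edges, and is a spanning tree. The total length is unchanged and thus minimum, so each new walk is a path. □

A *flow* is a nonnegative combination of ascending paths. It *delivers* to $v$ the total coefficient of the paths ending at $v$. We also regard it as a vector on $E$. Every flow can be rewritten with at most $m$ nontrivial paths. It can be divided among several recipients at one vertex by handing out these paths in order.

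We use the following operation, called *rounding*. Suppose that several flows each deliver the same amount $\tau$ to a single vertex, and let $f$ be their sum. A minimum weight integral flow with capacities $\lceil f/\tau\rceil$ replaces each of them by one path of value $\tau$. The total weight does not increase, and the total load grows by at most $\tau$ on each edge.

The first subroutine prepares flows for a change in the amounts that they deliver.

**Subroutine A**

*Input.* Flows $f_1,\dots,f_N$, where $f_j$ delivers $\alpha_j\in(0,\gamma]$ to a single vertex $v_j$.

**Step 1.** Write $f_j/\alpha_j$ as a convex combination of at most $m$ ascending paths. Decrease each coefficient to a multiple of $1/(mN)$, and add the amount lost to the lightest of these paths. Call the new coefficients *masses*.

**Step 2.** Set $R=\emptyset$ and scan the routers in order of decreasing $\pi$. Put $v$ into $R$ if the paths that contain $v$ and avoid the current $R$ have total mass at least 16, summed over all $j$. The vertices of $R$ are called *hubs*.

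**Step 3.** Cut every path at its last vertex in $R\cup Z$. Let $\psi_j$ be the sum of the final parts of the paths of $j$, taken with their masses. Let $\mu_j(h)$ be the mass of those starting at the hub $h$. Let $g$ be the sum of all initial parts, where those of $j$ are taken with $\alpha_j$ times their masses.

For $\beta\in[0,\gamma]^N$ put $F(\beta)=g+\sum_j\beta_j\psi_j$. The *hub equations* are

$$\sum_j\beta_j\mu_j(h)=\sum_j\alpha_j\mu_j(h)\qquad(h\in R).\tag{2}$$

The second subroutine makes a flow unsplittable. A logarithmic error for this task, and the idea of serving one demand of each pair in each round, are due to [18]. We give a self-contained version with weights.

**Subroutine B**

*Input.* A flow delivering demands $c_j\in(0,d]$, each located at one vertex.

**Step 0.** Hand out the paths of the flow to the demands in order. A demand that lies on a single path is *finished*. Sort the others into classes $(\tau,2\tau]$, where $\tau=d/2,d/4,\dots$. Run Steps 1–4 for each class.

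**Step 1.** Let $N$ be the number of unfinished demands in the class. If $N<8$, put each of them on the lightest path of its own flow and stop.

**Step 2.** Take a part of value $\tau$ from the flow of each demand, and round these parts. Apply Subroutine A with $\gamma=2\tau$ to the $N$ resulting paths and the $N$ remainders.

**Step 3.** Assign a variable amount $\beta_j\in[0,c_j]$ to the path of demand $j$, and $c_j-\beta_j$ to its remainder. Subject to (2) and $\sum_j\beta_j/c_j=\sum_j\tau/c_j$, find a vertex minimizing the weight of $F$. Replace the flows by $F$, giving each demand its final parts and the matching share of $g$. Call $j$ *ready* if $\beta_j=c_j$. Its final part is then one path. If this path starts at a member, $j$ is finished.

**Step 4.** At each hub, pair the ready demands whose final part starts there, leaving at most one unpaired. Take a part of value $2\tau$ from the share of $g$ of each pair, and round these parts. Finish the first demand of each pair on the resulting path followed by its own final part. Leave the rest of the pair's flow to the second demand. Go to Step 1.

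The main algorithm keeps a point $\xi\in Q^k$ and a flow $f$ that delivers $d_i\xi(i,P)$ to each end of $B(P)$, for all $i$ and $P$. Its *current load* is

$$y=f+\sum_{i,P}d_i\,\xi(i,P)\,\chi_{B(P)}.$$

**Algorithm A**

**Step 0.** Solve (1) as above. Set $\xi(i,P)=\sum_{T\ni P}\lambda_T/D$. Let $f$ consist of the ascending parts of all paths of the trees $T$, taken with coefficients $\lambda_T$. Replace $\xi$ by a vertex of the polytope obtained from $Q^k$ by fixing $\sum_i d_i\xi(i,P)$ for every $P$.

**Step 1.** Let $J$ be the set of pairs $(i,P)$ with $0<\xi(i,P)<1$. If $J=\emptyset$, go to Step 3. Otherwise take from $f$ the $2|J|$ flows delivered for these pairs, and apply Subroutine A to them with $\gamma=d$. Call an edge *heavy* if it lies in $B(P)$ for at least 16 pairs $(i,P)\in J$.

**Step 2.** Consider the points $\xi'\in Q^k$ that

- agree with $\xi$ outside $J$;
- put the same total bridge load as $\xi$ on each heavy edge;
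- satisfy (2) when both flows of $(i,P)\in J$ are assigned the amount $d_i\xi'(i,P)$.

For such a point, replace the $2|J|$ flows by $F$. The resulting weight $wy$ is an affine function of $\xi'$. Move to a vertex $\xi'$ minimizing it, update $f$, and go to Step 1.

**Step 3.** Apply Subroutine B to $f$, with a demand $d_i$ at each end of $B(P)$ whenever $\xi(i,P)=1$. Form $T_i$ from these bridges and their ascending paths.

## 3. Proof for Algorithm A.

We analyze the two subroutines first, and then count the rounds.

**LEMMA 2.** *In Subroutine A, $|R|\le N/16$ and $wF(\alpha)\le w\sum_jf_j$. If $\beta\in[0,\gamma]^N$ satisfies (2), then $F(\beta)$ is a flow delivering $\beta_j$ to $v_j$ for each $j$, and $F(\beta)\le\sum_jf_j+17\gamma$.*

PROOF. The total mass is $N$, and no path is counted for two hubs. Thus $|R|\le N/16$.

Step 1 moves mass at most $1/N$ for each $j$, and moves it to a lightest path. This gives the weight inequality and $F(\alpha)\le\sum_jf_j+\gamma$.

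By (2), $g$ brings to each hub exactly the amount that the final parts take from it. So $F(\beta)$ is a flow with the stated deliveries.

Let $e$ be an arc with head $v$. If $v\in R$, no final part uses $e$. Otherwise, the final parts using $e$ belong to paths that contain $v$ and no later hub. These paths had total mass less than 16 when $v$ was scanned. Hence $\sum_j\psi_j(e)<16$ and $F(\beta)\le F(\alpha)+16\gamma$. □

**LEMMA 3.** *Subroutine B puts every demand on one ascending path. It does not increase the weight, and it increases each load by $O(d\log m)$.*

PROOF. Each demand left after Step 0 straddles a boundary between two consecutive paths. So at most $m$ demands are left.

Consider one round for the class $(\tau,2\tau]$, with $N\ge8$. By Lemma 2 there are at most $N/8$ hubs. The point $\beta_j=\tau$ is feasible in Step 3, so the weight does not increase there.

At the chosen vertex, at most $N/8+1$ variables lie strictly between their bounds. Also $\sum_j\beta_j/c_j\ge N/2$. Hence at least $3N/8-1$ demands are ready.

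Step 4 is possible because a pair receives more than $2\tau$ at its hub, while its first demand needs at most $2\tau$. The number of demands finished in the round is at least

$$\tfrac12\big(3N/8-1-N/8\big)\ge N/16.$$

So there are $O(\log m)$ rounds. Each adds at most $\tau+34\tau+2\tau$ to a load, and the final Step 1 adds at most $14\tau$. No step increases the weight. The values of $\tau$ sum to at most $d$, and the lemma follows. □

**LEMMA 4.** *A vertex $\xi$ of the intersection of a face of $Q^k$ with $t$ hyperplanes has at most $2t$ fractional coordinates.*

PROOF. The minimal face $\Phi$ of $Q^k$ containing $\xi$ has dimension at most $t$. Since $Q^k$ is a matroid base polytope, so is $\Phi$. Its affine hull is given by fixing the coordinate sum over each connected component $C$ of its matroid to an integer. Thus $\dim\Phi=\sum_C(|C|-1)$. A component with a fractional coordinate has at least two of them. So $\dim\Phi$ is at least half the number of fractional coordinates. □

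**THEOREM 1.** *If (1) is feasible, Algorithm A finds in deterministic polynomial time overlay trees $T_1,\dots,T_k$ whose load $y$ has weight at most the optimum of (1) and satisfies*

$$y(e)\le b(e)+O(d\log m)\qquad\text{for all }e\in E.$$

PROOF. After Step 0, the current load is the optimal vector $x$ of (1). By Lemma 4, $|J|\le2|\mathcal P|\le2m(m+1)$.

In Step 1 there are at most $|J|/8$ hubs. There are also at most $|J|/8$ heavy edges, because a bridge has at most two edges. Step 2 therefore intersects a face of $Q^k$ with at most $|J|/4$ hyperplanes. By Lemma 4 it at least halves $|J|$, so there are $O(\log m)$ rounds.

The old point $\xi$ is feasible in Step 2. By Lemma 2, the weight does not increase and $f$ grows by at most $17d$ on each edge. The bridge load is unchanged on heavy edges and grows by at most $15d$ on the others. Hence a round adds at most $32d$ to each load.

In Step 3 each $\xi(i,\cdot)$ is an integral point of $Q$, that is, a shortest overlay tree. By Lemma 1, each $T_i$ is an overlay tree. Lemma 3 now gives both bounds.

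All the linear programs have polynomial separation algorithms, so optimal vertices can be found in polynomial time [8]. It remains to bound the sizes of the numbers. Step 1 of Subroutine A ensures that all constraint coefficients have size polynomial in the original input. Only the right-hand sides inherit denominators from earlier rounds. Dividing and decomposing flows needs only additions and subtractions. So each round multiplies the common denominator of the current solution by an integer of polynomial size, and all sizes stay polynomial. □

## 4. Exact Packing.

A *$Z$-subpartition* is a family of $h\ge1$ disjoint vertex sets $X_1,\dots,X_h$ that each meet $Z$ and together cover $Z$. Write $\delta(X)$ for the set of edges with exactly one end in $X$.

**THEOREM 2.** *Let $b$ be integral, with $b(\delta(v))$ even for every router $v$. The maximum total number of paths in $k$ overlay forests with $\sum_i\chi_{T_i}\le b$ equals the minimum, over all $Z$-subpartitions, of*

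$$\tfrac12\sum_{j=1}^h b(\delta(X_j))+k(q-h).\tag{3}$$

PROOF. The forests have at most $k(q-h)$ paths with both ends in one part. Every other path contributes at least 2 to the sum in (3). So the maximum is at most the minimum.

For the converse, replace each edge $e$ by $b(e)$ parallel edges and discard the components without members. A *link* is a nonempty trail whose ends are members, possibly equal, and whose inner vertices are routers. Identifying all members gives a connected Eulerian graph, so the edges can be partitioned into links.

Regard links as edges on $Z$. Matroid terms will refer to the union of $k$ graphic matroids. By Nash-Williams' theorem [19], an edge set is independent if and only if every nonempty vertex set $J$ spans at most $k(|J|-1)$ of its edges. Thus a circuit with vertex set $J$ has $k(|J|-1)+1$ edges, and deleting any one of them leaves $k$ spanning trees of $J$.

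Let $\rho$ be the maximum rank of a partition into links. A link with distinct ends contains a $Z$-path with those ends. So it suffices to find a $Z$-subpartition for which (3) equals $\rho$.

*Blocks.* Consider a nonempty set $C\subseteq Z$, an edge set $B$ meeting no member outside $C$, and a multiset of *ports* in $X=C\cup V(B)$. A *layout* partitions $B$ into

- one trail from each port to $C$, possibly trivial, meeting $Z$ only at its last vertex, and
- links, among which $k$ disjoint spanning trees of $C$ are chosen.

The links outside these trees are *spare*. We call $C$, $B$ and the ports a *block* if a layout exists and every router of $X$ lies on a spare link in some layout.

A *structure* consists of $h$ blocks, whose sets $C_j$ partition $Z$, and a set of *connections*. A connection is a trail, possibly trivial, that has no inner member and joins ports of two different blocks. We require that

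- every port belongs to exactly one connection;
- the sets $B_j$ and the connections partition the edges;
- the connections form an independent graph $K$ on $\{1,\dots,h\}$, and $|K|+k(q-h)=\rho$.

Choosing layouts and extending the connections by the port trails gives a partition into links of rank $\rho$.

A structure exists. Take a partition of rank $\rho$, and let the $C_j$ be the components of the graph on $Z$ formed by the links that lie in circuits. Let $B_j$ consist of the edges of these links in $C_j$. Having $k$ disjoint spanning trees is preserved under unions of intersecting vertex sets, so these links contain $k$ spanning trees of $C_j$. Each of them can be made spare, since it lies in a circuit. The remaining links lie in no circuit and hence join different sets $C_j$. Take them as connections, with ports at their ends. They belong to every basis, which gives the last requirement.

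Choose a structure with $h$ minimum and, subject to this, $\sum_j|B_j|$ maximum.

*Merging.* Suppose that $|J|\ge2$ and that $K[J]$ consists of $k$ spanning trees. Unite the blocks of $J$ and the connections of $K[J]$. Layouts of the old blocks combine into layouts of the union, so their routers can still be put on spare links. The graph $K/J$ is independent, and $|K|+k(q-h)$ is unchanged. We therefore contradict the choice of $h$ if the routers on the absorbed connections can also be put on spare links.

*Claim 1. The sets $X_j$ are disjoint.*

Suppose that a router $v$ lies in $X_i\cap X_j$, with $i\ne j$. Choose layouts of both blocks with spare links through $v$. Cut these links at $v$ and rejoin them to obtain a link $e$ from $C_i$ to $C_j$. By the maximality of $\rho$, the graph $K+e$ has a circuit. It has the form $K[J]+e$, where $K[J]$ consists of $k$ spanning trees. Using $e$, any connection of $K[J]$, extended by its port trails, can be made spare. Merging $J$ gives a contradiction.

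*Claim 2. No connection has an inner vertex in a set $X_j$.*

Suppose that a connection $P$ from block $i$ to block $i'$ has an inner vertex $v\in X_j$. Cut it at $v$ into $P_1$ and $P_2$, where $P_1$ starts in block $i$. Choose a layout of block $j$ with a spare link through $v$, and cut that link at $v$ into $S_1$ and $S_2$.

*Case 1: $j\in\{i,i'\}$, say $j=i$.* Add $P_1$ to $B_i$ and move its port to $v$. Every old layout extends by prolonging the port trail along $P_1$. Alternatively, the port can use $S_2$, and then $S_1$, $P_1$ and the old port trail form a spare link. So we again have a block, and $\sum_j|B_j|$ has increased, a contradiction.

*Case 2: $j\notin\{i,i'\}$.* Joining $P_1$ to $S_1$ and $P_2$ to $S_2$ replaces $P$ by two edges $e=ij$ and $e'=ji'$. By the maximality of $\rho$, the graph $K-P+e+e'$ has a circuit. Let $J$ be its vertex set. As $K$ is independent, the circuit contains $e$ or $e'$.

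If it contains both, then replacing them by $P$ gives $k(|J|-1)$ edges of $K$. These are all of $K[J]$. Every element of the circuit can be made spare, so merging $J$ gives a contradiction.

Otherwise, say it contains only $e$. Its other $k(|J|-1)$ edges are all of $K[J]$. Hence $P\notin K[J]$ and $i'\notin J$. Merge $J$, add $P_1$ to the union, and move its port to $v$. The old layouts extend as in Case 1. If instead the port uses $S_2$, any element of the circuit can be made spare. This includes $e$, which covers $P_1$. We obtain a structure with fewer blocks, a contradiction.

By the two claims, $X_1,\dots,X_h$ is a $Z$-subpartition, and each connection contributes exactly 2 to the sum in (3). The edges of the sets $B_j$ contribute nothing. Hence (3) equals $|K|+k(q-h)=\rho$. □

REMARK 1. For $Z=V$, Theorem 2 gives the Tutte–Nash-Williams theorem. For large $k$, every $X_j$ in a minimizer contains exactly one member, and we obtain the Lovász–Cherkassky theorem on edge-disjoint $Z$-paths [5], [11].

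REMARK 2. The parity assumption cannot be dropped. Take $K_{3,4}$ with unit bandwidths, and let $Z$ be the side of size three. Then (1) is feasible for $D=3$. However, each router can carry only one whole path, so at most two overlay trees fit.

The next corollary needs no parity assumption, and its bounds do not depend on the size of the network.

**COROLLARY.** *The program (1) is feasible if and only if every $Z$-subpartition satisfies*

$$\sum_{j=1}^h b(\delta(X_j))\ge2D(h-1).\tag{4}$$

*If (4) holds, then, with no guarantee on the weight:*

(1) *for integral $b$ and unit demands, there are overlay trees with load at most $b+1$;*

(2) *for arbitrary demands and $0<\eta\le1$, there are overlay trees with load at most $(1+\eta)b+4d/\eta$.*

PROOF. Every overlay tree contributes at least $2(h-1)$ to the left side of (4), so (4) is necessary. For sufficiency, scale $b$ and $D$ to even integers, apply Theorem 2 with $k$ equal to the scaled $D$, and scale back.

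(1) Take a spanning tree of $G$ rooted at a member. Working from the leaves upward, add 1 to the bandwidth of the parent edge of each router whose sum is odd. Then apply Theorem 2.

(2) For $\tau=d,\ d/(1+\eta),\ d/(1+\eta)^2,\dots$, let $k_\tau$ be the number of demands in $(\tau/(1+\eta),\tau]$. The bandwidths $\lceil bk_\tau/D\rceil$ satisfy (4) for $k_\tau$ unit demands. By part (1), this class can be routed with load at most $\tau(bk_\tau/D+2)$. Finally, $\sum_\tau\tau k_\tau\le(1+\eta)D$ and $\sum_\tau\tau\le2d/\eta$. □

In particular, (4) holds if every cut separating two members has bandwidth at least $2(1-1/q)D$, because $h\le q$. Theorem 1 then applies for arbitrary demands.

## 5. Discussions.

Some excess is unavoidable in Theorem 1. If two members are joined by $m$ parallel edges of bandwidth $d/m$, a single demand $d$ fits fractionally, but any tree exceeds a bandwidth by $(1-1/m)d$.

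The weighted form of Theorem 2 is NP-hard, even for $k=1$ and $b\equiv2$. Given a connected graph on $q$ vertices with unit weights, attach a new member to each vertex by an edge of weight zero. An overlay tree of weight at most $q-1$ uses exactly one original edge in each path. Such a tree fits within the bandwidths exactly when these edges form a Hamiltonian path.

We do not know whether the factor $\log m$ in Theorem 1 is necessary. Our proofs also use both that the network is undirected and that routers do not copy, so they do not settle the directed Steiner problem of [3]. For Eulerian digraphs with unit demands and no weights, an exact packing theorem is known [1]. It would be interesting to extend it to unequal demands with an additive error independent of the bandwidths.
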